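# A globalized semismooth Newton method for two-dimensional Bingham flow with fourth-root cost in the viscosity ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized and penalized finite element system for stationary two-dimensional Bingham flow introduced by De los Reyes and González, whose semismooth Newton algorithm converges locally and superlinearly. For uniform cross-grid meshes on a fixed grid-aligned polygon, we construct a randomized globalization of that algorithm. Let $m$ be the number of triangles and $\kappa$ the viscosity ratio created by the regularization and the incompressibility penalty. If the regularization parameter is at least twice the viscosity, the residual of any initial guess is reduced by a factor $\varepsilon$ in
$$O\big(m\min\{\kappa^{1/4},m^{1/2}\}\log^6(m\kappa)\log(1/\varepsilon)\big)$$
expected operations of exact arithmetic. Almost surely, the method either terminates or eventually takes only full Newton steps and converges quadratically. No strict complementarity, inf–sup condition or fast matrix multiplication is needed.

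*Key words and phrases.* Bingham fluids, semismooth Newton methods, global convergence, complexity, domain decomposition.

## 1. Introduction

A Bingham material flows where its stress exceeds a threshold and moves rigidly elsewhere. Numerical methods often replace the rigid zones by a fluid of large viscosity $\gamma$, and the resulting equations become harder to solve as $\gamma$ grows.

De los Reyes and González [1] discretize such a model with (cross-grid $P_1$)-$Q_0$ elements and penalize incompressibility with a parameter $\varsigma$. They solve the resulting system by a semismooth Newton algorithm, called GSSN, which builds on [2]. Their main result [1, Th. 6.5] is superlinear convergence from initial guesses sufficiently close to the solution. Further local results are given in [3, 4]. The method of [5] converges globally at a linear rate, with constants that depend on the conditioning of the problem.

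The best global complexity bounds known to us come from other methods. Accelerated first-order schemes [6, 7] need on the order of $(\gamma/\mu)^{1/2}$ Stokes solves to halve the error, where $\mu$ is the viscosity. Interior point methods, applied to these flows in [8], have a worst-case bound of order $m^{1/2}$ factorizations on a mesh of $m$ triangles. Each factorization costs $O(m^{3/2})$ operations by nested dissection [9]. For linear programs with planar sparsity, a total cost of order $m^{3/2}$ is reached in [10] by means of fast matrix multiplication.

In this paper we globalize GSSN at a cost governed by the fourth root of
$$\kappa:=1+\frac{\gamma+2h^2/\varsigma}{2\mu},$$
where $h$ is the mesh size. We assume that $\gamma\ge2\mu$ and that the mesh is uniform on a grid-aligned polygon. When $h^2/\varsigma\lesssim\gamma$, the costs of halving the error compare as follows, up to logarithmic factors.

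| Method | Operations |
|---|---|
| Accelerated first-order method with an optimal Stokes solver | $m\kappa^{1/2}$ |
| Interior point method with nested dissection | $m^2$ |
| Robust interior point method [10], for linear programs | $m^{3/2}$ |
| Theorem 6.3, in expectation | $m\min\{\kappa^{1/4},m^{1/2}\}$ |

For $\kappa\simeq h^{-2}$ the exponent of $m$ drops from $3/2$ to $5/4$. The nonlinear problem is then solved to any accuracy polynomial in $h$ at an asymptotically lower cost than one GSSN step by classical elimination.

The proof has three parts. First, we tear the mesh along randomly placed lines, so that the linear systems have small separators. Next, we construct a splitting iteration whose matrix changes in few triangles. Finally, we locate these triangles at a cost bounded by the energy that the iteration dissipates.

Several ingredients are borrowed. Randomly shifted dissections with few crossing points are due to Arora [11]. Exact coupling through a few interface quantities is the idea of FETI-DP [12]. Robin transmission conditions go back to [13], and their hierarchical elimination appears in [14]. The iteration is of Douglas–Rachford type [15], applied to a barrier smoothing as in [16]. Its occasional rescalings are related to [17, 18], and lazy evaluation on a separator tree is used in [10]. The local quadratic estimate follows the standard argument of [19].

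Section 2 states the discrete problem and Section 3 gives its conic form. Section 4 introduces the torn linear system. The splitting iteration is analyzed in Section 5, and the main theorem is proved in Section 6.

## 2. Problem statement

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean products and norms, and $|v|_A^2:=v^\top Av$. An *operation* is an exact arithmetic operation, a comparison, a square root, or the drawing of a random integer.

Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz polygon formed by finitely many squares of a fixed coarse grid. The velocity is prescribed on a nonempty union of coarse boundary edges, and the rest of the boundary is stress-free. The letter $C$ denotes constants that depend only on these geometric data. Repeated halving gives squares $Q$ of side $h$, each divided into four triangles $T$ by its diagonals. There are $m$ triangles in all.

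The system [1, (6.1)] reads
$$A^h_\mu y+Q^hq+B^hp=f^h,\qquad \varsigma p=(B^h)^\top y,\qquad \max(\tilde g,\gamma|\mathcal Ey|)\,q=\tilde g\gamma\,\mathcal Ey .$$
Here $\mathcal E$ is the symmetric gradient and $\tilde g>0$ is the threshold. The matrices $A^h_\mu$, $Q^h$ and $B^h$ represent $2\mu\int\mathcal Ey:\mathcal Ev$, $\int q:\mathcal Ev$ and $-\int p\operatorname{div}v$, respectively. We assume $2\mu\le\gamma<\infty$ and $\varsigma>0$, and set $L:=\lceil\log_2(m\kappa)\rceil$.

Choose units with $2\mu=1$, eliminate the pressure and the Dirichlet values, and multiply the strains, the multipliers and the threshold by $|T|^{1/2}$. The system becomes
$$Ay+E^\top q=f,\qquad q_T=\Pi(\gamma e_T(y))\quad\text{for all }T. \tag{2.1}$$
Here $e_T(y)=E_Ty+e^0_T\in\mathbb R^4$, $|Ev|=\|\mathcal Ev\|_{L^2}$, and $\Pi$ is the projection onto the ball of radius $g:=|T|^{1/2}\tilde g$. The matrix $A$ and the vector $f$ are assembled from contributions $A_Q$ and $f_Q$ of the squares. Since $(\int_Q\operatorname{div}v)^2\le2h^2\int_Q|\mathcal Ev|^2$, we have
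$$E_Q^\top E_Q\preceq A_Q\preceq\kappa E_Q^\top E_Q,\qquad \|E_Q\|\le C. \tag{2.2}$$
System (2.1) is the optimality condition of a strongly convex problem, so it has a unique solution $(y^*,q^*)$.

We use two standard facts.

**(F1)** Every velocity vector $v$ with zero Dirichlet values satisfies $|v|^2\le Cm|Ev|^2$. Its vertex values extend to the grid on a fixed square containing $\Omega$, with $\sum_{\text{edges }ik}|v_i-v_k|^2\le C|Ev|^2$. This follows from Korn's inequality, Sobolev extension and the $H^1$-stable interpolation of [20].

**(F2)** For a linear system with matrix $E^\top E$, the energy norm of the error of any approximation can be divided by five in $CmL$ operations. Indeed, by Korn's inequality, and after the centre nodes are split off, it suffices to precondition the usual $P_1$ Laplacian. The hierarchical basis does so at cost $O(m)$ with condition number $O(\log^2m)$, see [21].

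We measure errors and residuals by
$$\mathcal N(y,q):=|y-y^*|_A^2+\gamma^{-1}|q-q^*|^2,\qquad \mathcal R(y,q):=|Ay+E^\top q-f|+|q-\Pi(\gamma e(y))| .$$

**Lemma 2.1.** *We have $\mathcal R\le C\kappa\,\mathcal N^{1/2}$ and $\mathcal N^{1/2}\le C\sqrt m\,\mathcal R$.*

*Proof.* The first bound follows from (2.2), since $\Pi$ is nonexpansive. For the second, put $q_y:=\Pi(\gamma e(y))$. Firm nonexpansiveness of $\Pi$ and (F1) give
$$\mathcal N(y,q_y)\le\langle Ay+E^\top q_y-f,\,y-y^*\rangle\le C\sqrt m\,\mathcal R(y,q)\,\mathcal N(y,q_y)^{1/2}.$$
It remains to note that $|q-q_y|\le\mathcal R(y,q)$. ∎

## 3. Conic form of the optimality system

Let $\mathcal K:=\{(\theta,e)\in\mathbb R\times\mathbb R^4:\theta\ge|e|\}$. This cone is self-dual. With auxiliary scalars $\theta_T$, we define
$$x_T:=(\theta_T,\ e_T-q_T/\gamma),\qquad s_T:=(g,\,-q_T). \tag{3.1}$$
At the solution we take $\theta_T^*:=|e_T^*-q_T^*/\gamma|$. By (2.1), the vector $e_T^*-q_T^*/\gamma$ lies in the normal cone of the ball at $q_T^*$. Therefore
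$$x_T^*,s_T^*\in\mathcal K,\qquad\langle x_T^*,s_T^*\rangle=0 .$$

We recall some algebra of this cone (cf. [22]). A unit vector $\mathbf n\in\mathbb R^4$ defines an orthonormal *frame* $c_\pm:=(1,\pm\mathbf n)/\sqrt2\in\mathcal K$. The sum $\iota:=c_++c_-=(\sqrt2,0)$ does not depend on the frame. Every $z\in\mathbb R^5$ equals $\lambda_+c_++\lambda_-c_-$ in some frame, and $z\in\mathcal K$ if and only if $\lambda_\pm\ge0$. If $\lambda_\pm>0$, we put $z^{-1}:=\lambda_+^{-1}c_++\lambda_-^{-1}c_-$.

The *stretch* with frame $c_\pm$ and factors $\sigma_\pm>0$ is the symmetric map that multiplies $c_\pm$ by $\sigma_\pm$ and their orthogonal complement by $\sqrt{\sigma_+\sigma_-}$. A *scaling* is a product of stretches.

**Lemma 3.1.** *If $G$ is a scaling, then $G$ and $G^{-\top}$ map $\mathcal K$ onto itself, and $(Gx)^{-1}=G^{-\top}x^{-1}$ for $x\in\operatorname{int}\mathcal K$. For $a\in\mathcal K$, the function $x\mapsto\langle a,x^{-1}\rangle$ is convex on $\operatorname{int}\mathcal K$.*

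*Proof.* In any frame write $x=x_+c_++x_-c_-+x_\perp$. The quantity $\det x:=x_+x_--|x_\perp|^2/2$ does not depend on the frame. The cone is described by $x_\pm\ge0$ and $\det x\ge0$, and $x^{-1}=Jx/\det x$ with $J:=\operatorname{diag}(1,-I)$. A stretch $S$ satisfies $\det(Sx)=\sigma_+\sigma_-\det x$ and $SJS=\sigma_+\sigma_-J$. This proves the first assertions.

For convexity it suffices to take $a=c_+$. Then $\langle a,x^{-1}\rangle=\big(x_+-|x_\perp|^2/(2x_-)\big)^{-1}$, which is the reciprocal of a positive concave function. ∎

For $\tau>0$ we use the smoothing function (cf. [23])
$$\varphi(z):=\sum_\pm\tfrac12\Big(\lambda_\pm+\sqrt{\lambda_\pm^2+4\tau^2}\Big)c_\pm .$$
It satisfies
$$\varphi(z)-\varphi(-z)=z,\qquad\varphi(-z)=\tau^2\varphi(z)^{-1},\qquad\langle\varphi(z),\varphi(-z)\rangle=2\tau^2. \tag{3.2}$$
For $x\in(\operatorname{int}\mathcal K)^m$ let
$$\Gamma_\tau(x):=\sum_T\big(\langle x_T,s_T^*\rangle+\tau^2\langle x_T^{-1},x_T^*\rangle\big).$$
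This function is nonnegative, and it is convex by Lemma 3.1.

## 4. A torn linear system

### 4.1. Random dissection

Let the mesh lie in a grid of $N\times N$ squares, where $N$ is a power of two and $N^2\le Cm$. Let $\Lambda$ be the least power of two with $\Lambda\ge\min\{\kappa^{1/4},2N\}$.

We measure lengths in units of $h$. Draw $\xi$ uniformly from $\{0,\dots,N-1\}^2$. Bisect the box $[0,2N]^2-\xi$ by alternating vertical and horizontal *cuts* until single squares remain. The boxes form a binary tree with $H\le CL$ levels, and squares outside $\Omega$ carry no unknowns. A cut has *scale* $\ell$ if it halves a side of length $2\ell$. A given grid edge lies on a cut of scale $\ell$ with probability at most $1/\ell$.

Each square receives its own copy $u_Q$ of its free nodal values. For each free vertex we fix, independently of $\xi$, a spanning tree of the squares around it, in which adjacent squares share a grid edge. The edges of these trees are called *links*. A link lies on the cut that contains the shared grid edge. Each of its two *ends* $j$ carries the corresponding copy $u_j\in\mathbb R^2$ and a force $F_j\in\mathbb R^2$. Local equilibrium means
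$$A_Qu_Q+E_Q^\top q_Q-f_Q=\sum_{j\in Q}F_j, \tag{4.1}$$
where each force acts at its vertex. From now on, the strains in (3.1) and the error $\mathcal N(u,q)$ are evaluated square by square.

Let $u^*$ be the restriction of $y^*$. Removing a link splits its spanning tree in two. Define $F_j^*$ as the sum, over the part containing $j$, of the left-hand sides of (4.1) at that vertex, evaluated at $(u^*,q^*)$. By (2.1), these forces satisfy (4.1) and are opposite at the two ends of every link.

The links are collected into *groups*. On a cut of scale $\ell<\Lambda$, each link is a group by itself. A cut of scale $\ell\ge\Lambda$ is divided into pieces of length $\ell/\Lambda$, and the links on one piece form a group. Every cut thus has at most $2\Lambda$ groups. The ends of a group that lie on one side of the cut form a *port*.

For an end on a cut of scale $\ell$ we set
$$\beta_j:=\kappa^{-1/2}\max\{1,\ell/\Lambda\},\qquad w_j^\pm:=\beta_j^{-1/2}u_j\pm\beta_j^{1/2}F_j .$$
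Let $X$ exchange the two ends of every link, and let $P$ be the orthogonal projection that averages over every port. These maps commute. The identity $w^+=Xw^-$ says that linked copies agree and that their forces are opposite, so it holds at the solution.

Suppose that $(u,F,q,\theta)$ satisfies (4.1). Testing the difference of the equilibrium equations with $u-u^*$ gives
$$\langle x-x^*,s-s^*\rangle+\tfrac14\big(|w^+-w^{*+}|^2-|w^--w^{*-}|^2\big)=\mathcal N(u,q). \tag{4.2}$$

We shall enforce only the port averages of $w^+=Xw^-$. The remaining part $\zeta^*:=(I-P)w^{*+}$ has to be found by iteration. The next lemma provides a first guess for it.

**Lemma 4.1.** *Let $\bar y$, $\bar u$ and $\bar q$ be independent of $\xi$. Compute $\bar F$ from $(\bar u,\bar q)$ by the formula defining $F^*$, and put $\zeta^0:=(I-P)(\beta_j^{-1/2}\bar y_j+\beta_j^{1/2}\bar F_j)_j$. Then*
$$\mathbb E|\zeta^0-\zeta^*|^2\le CL\Lambda\big(|E(\bar y-y^*)|^2+\mathcal N(\bar u,\bar q)\big).$$

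*Proof.* Groups with one link contribute nothing. This settles the case $\Lambda=2N$, so we may assume $\Lambda^2\ge\sqrt\kappa$. Extend $v:=\bar y-y^*$ by (F1), and give the grid edge $ik$ the weight
$$\eta_{ik}:=|v_i-v_k|^2+\kappa^{-1}\sum_{j\text{ on }ik}|\bar F_j-F_j^*|^2 .$$
These weights do not depend on $\xi$. By (F1), (2.2) and $\gamma\le\kappa$, their sum is at most $C(|Ev|^2+\mathcal N(\bar u,\bar q))$.

On a piece of length $\ell/\Lambda$, the one-dimensional discrete Poincaré inequality bounds the sum of the squared deviations of $v_j$ from their mean by $C(\ell/\Lambda)^2\sum|v_i-v_k|^2$. The piece therefore contributes at most $C\sqrt\kappa\,(\ell/\Lambda)\sum\eta_{ik}$, where the sum runs over its edges. An edge lies on a cut of scale $\ell$ with probability at most $1/\ell$. We sum over the scales and use $\sqrt\kappa/\Lambda\le\Lambda$. ∎

### 4.2. Solution by boxes

Let scalings $G_T$, vectors $a_T,a_T'\in\mathbb R^5$ and $\tilde\zeta\in\ker P$ be given. We seek $(u,F,q,\theta,d)$ satisfying (4.1) and
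$$G_Tx_T=a_T+d_T,\qquad G_T^{-\top}s_T=a_T'-d_T,\qquad w^+=\tilde\zeta+PXw^-. \tag{4.3}$$

This linear system can be restricted to a box $B$. Call an end in $B$ *outer* if its link leaves $B$. At an outer end $j$ in a port $\pi$, we replace the last equation by $w_j^+=\tilde\zeta_j+\phi_\pi$, with a prescribed $\phi_\pi\in\mathbb R^2$. The *input* of $B$ is the vector $\psi_B:=(\phi,1)$. The boundary of $B$ lies on at most four cuts. Hence $\psi_B$ has dimension $O(k_B)$, where $k_B$ is the minimum of $\Lambda$ and the longer side of $B$.

**Lemma 4.2.** *Every box problem has a unique solution. In particular, so does (4.1), (4.3).*

*Proof.* The system is square, so consider a homogeneous solution. It satisfies $\langle x,s\rangle=-|d|^2$. Moreover, $w^+=0$ at outer ends and $w^+=PXw^-$ at the other ends. In the homogeneous form of (4.2) on $B$, both terms on the left are therefore nonpositive, and all terms vanish.

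It follows that $d$, $q$, $\theta$ and the strain of $u$ are zero. Also $u_j=F_j=0$ at outer ends, and $w^+=Xw^-$ at the other ends. Thus $u$, extended by zero, is a conforming velocity with zero strain, and $u=0$ by (F1). The forces are opposite on each link and sum to zero at each copy. Since the links form a forest, they vanish. ∎

The solution of a box problem is linear in $\psi_B$. We store three kinds of matrices.

- $Y_B$ maps $\psi_B$ to the sums of $w_j^-$ over the outer ends of $B$, port by port.
- $U_{B'}$ gives the input $\psi_{B'}=U_{B'}\psi_B$ of a child $B'$ of $B$.
- $Z_B$ is the Gram matrix of the seminorm $|\psi_B|_B^2:=\sum_{T\subset B}|d_T|^2$.

The matrices $Y_B$, $Z_B$ and $U_{B'}$ depend only on the data in $B$. We write $U_{B\to B''}$ for the product of the transfer matrices from $B$ down to a descendant $B''$.

If $B$ is not a single square, let $\psi_B^\circ$ minimize $|\cdot|_B$ among the vectors with last coordinate one. For a square put $\psi_Q^\circ:=0$. For a child $B'$ of $B$ define
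$$\rho_{B'}:=U_{B'}\psi_B^\circ-\psi_{B'}^\circ .$$
This vector is $Z_{B'}$-orthogonal to $\psi_{B'}^\circ$. Since $Z_B=\sum_{B'}U_{B'}^\top Z_{B'}U_{B'}$, the solution of the full system satisfies
$$\psi_Q=\sum_{B\supset Q}U_{B\to Q}\,\rho_B,\qquad |d|^2=\sum_B|\rho_B|_B^2, \tag{4.4}$$
where the root is omitted from both sums.

**Lemma 4.3.** *All these quantities can be computed in $Cm\Lambda$ operations. They can be updated in $CmL$ operations after an arbitrary change of $a$, $a'$ and $\tilde\zeta$. They can be updated in $C\Lambda^2L$ operations after a change of $G$, $a$ and $a'$ in one square.*

*Proof.* Given the matrices $Y$ of the children, the inputs on the cut of $B$ solve a system of order $O(k_B)$, which is nonsingular by Lemma 4.2. We store its inverse. We also store the Moore–Penrose inverse of the block of $Z_B$ that acts on $\phi$, which yields $\psi_B^\circ$. There are $O(m/\ell^2)$ boxes of side $\ell$, so the cost is $C\sum_Bk_B^3\le Cm\Lambda$.

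A change of right-hand sides affects only the rows and columns of the last coordinate. It therefore costs $C\sum_Bk_B^2\le CmL$.

A change in one square alters forty equations of each box problem containing that square. The solution operator of such a box changes by a matrix of rank at most forty. Hence $Y_B$, $U_{B'}$ and $Z_B$ change by matrices whose rank is bounded independently of the level. We proceed from the square to the root and factor each of these differences by Gaussian elimination. The inverses are updated by the Woodbury formula, and the Moore–Penrose inverses by the formulas of [24], which cost $O(k^2)$ for a rank-one change of a matrix of order $k$. Each level thus costs $O(\Lambda^2)$. ∎

## 5. A splitting iteration in continuous time

A *state* consists of $\bar x\in(\operatorname{int}\mathcal K)^m$, a torn pair $(\bar u,\bar q)$ and a conforming velocity $\bar y$. We call it *$\tau$-accurate* if
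$$\Gamma_\tau(\bar x)+\mathcal N(\bar u,\bar q)\le4m\tau^2,\qquad|E(\bar y-y^*)|\le4\sqrt m\,\tau . \tag{5.1}$$
In this section we construct a *phase*, whose purpose is to turn a $2\tau$-accurate state into a $\tau$-accurate one.

### 5.1. Description and energy estimate

Let $C_1$ be an integer, to be fixed later, and put
$$\Theta:=C_1L^2\Lambda,\quad k_0:=\lceil\log_2(C_1m)\rceil,\quad r:=L\Lambda\tau,\quad R:=51k_0r,\quad\delta_0:=\frac r{2k_0}.$$
The phase draws a new shift $\xi$ and runs over the time interval $[0,\Theta]$.

Each triangle carries a scaling $G_T$, a vector $z_T$, a recorded copy $\tilde z_T$, a *debt* $\delta_T\ge0$ and a repayment rate $\alpha_T\ge0$. We write $R_T:=R-\delta_T$. Initially, $G_T$ is the stretch in the frame of $\bar x_T$ with $G_T\bar x_T=2\tau\iota$, and $z_T,\tilde z_T,\delta_T,\alpha_T$ are zero. The ports carry a vector $\zeta$ and a recorded copy $\tilde\zeta$. Both start from the vector $\zeta^0$ of Lemma 4.1.

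At each time, $(u,F,q,\theta,d)$ denotes the solution of (4.1), (4.3) with
$$a_T:=\varphi(\tilde z_T)+\alpha_T\iota,\qquad a_T':=\varphi(-\tilde z_T)+\alpha_T\iota .$$
The variables evolve by
$$\dot z=d,\qquad\dot\zeta=d_\partial:=\tfrac12\big((I-P)Xw^--\tilde\zeta\big),\qquad\dot\delta_T=-\alpha_T .$$
At integer times we set $\tilde\zeta:=\zeta$. The other data of the linear system change only when a square is *visited*, so the right-hand sides above are piecewise constant in time.

**Visit of a square.** For each of its triangles:

1. Set $\tilde z_T:=z_T$. If $\delta_T=0$, set $\alpha_T:=0$.
2. If $|z_T|>4r$, *reset* the triangle as follows.
   - Let $\Delta$ be the minimum of $1$ and the time since its previous reset (or since time zero). If $\Delta\le2^{-k_0}$, abort the phase.
   - Write $z_T=\lambda_+c_++\lambda_-c_-$. Multiply $G_T$ from the left by the stretch with this frame and the factors $\sigma_\pm:=\sqrt{(R_T-\lambda_\pm)/(R_T+\lambda_\pm)}$.
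   - Set $z_T:=\tilde z_T:=0$, increase $\delta_T$ by $\delta_0$, and set $\alpha_T:=2\delta_T/\Delta$.

Every square is visited at integer times and whenever one of its debts reaches zero. Section 5.2 adds further visits, which ensure that
$$|z_T-\tilde z_T|\le r\quad\text{at all times}. \tag{5.2}$$
Consequently $|\tilde z_T|\le4r$ between visits, and $|z_T|\le5r$.

If a debt is still positive at a reset, then the new $\Delta$ is less than half of the previous one. At most $k_0$ resets can therefore contribute to a debt before it is cleared. Thus
$$\delta_T\le r/2,\qquad R_T\ge50k_0r, \tag{5.3}$$
and the stretches are well defined.

Put $\hat x_T^*:=G_Tx_T^*$, $\hat s_T^*:=G_T^{-\top}s_T^*$ and $\Gamma:=\Gamma_\tau(G^{-1}\varphi(\tilde z))$. We use the potential
$$\Phi:=\tfrac12|z|^2+\tfrac12|\zeta-\zeta^*|^2+\sum_T\big(\langle R_T\iota-z_T,\hat x_T^*\rangle+\langle R_T\iota+z_T,\hat s_T^*\rangle\big).$$
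Since $R_T\iota\pm z_T\in\mathcal K$, we have $\Phi\ge0$.

**Lemma 5.1.** *Suppose that the phase has run until time $t$ with finitely many visits, that (5.2) has held, and that $n_r$ resets have been completed. Then*
$$\int_0^t\big(\Gamma+\mathcal N(u,q)+\tfrac14|d|^2\big)\,dt'+3r^2n_r\le\Phi(0)+2m\tau^2t . \tag{5.4}$$

*Proof.* Put $z^*:=\hat x^*-\hat s^*$, $\omega_T:=\langle\iota,\hat x_T^*+\hat s_T^*\rangle$ and
$$\chi:=\sum_T\big(\alpha_T\langle\iota,\varphi(\tilde z_T)+\varphi(-\tilde z_T)\rangle+2\alpha_T^2\big).$$
By (4.3), (3.2) and Lemma 3.1, the first term of (4.2) equals
$$\langle a+d-\hat x^*,a'-d-\hat s^*\rangle=2m\tau^2-\Gamma+\chi-\sum_T\alpha_T\omega_T-\langle d,\tilde z-z^*\rangle-|d|^2 .$$
In the second term of (4.2) the port averages cancel. What remains is
$$\tfrac14\big(|\tilde\zeta-\zeta^*|^2-|\tilde\zeta+2d_\partial-\zeta^*|^2\big)=-\langle d_\partial,\tilde\zeta-\zeta^*\rangle-|d_\partial|^2 .$$
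Between visits we have $\dot\Phi=\langle d,z-z^*\rangle+\langle d_\partial,\zeta-\zeta^*\rangle+\sum_T\alpha_T\omega_T$. Hence
$$\dot\Phi=2m\tau^2-\Gamma-\mathcal N+\chi-|d|^2-|d_\partial|^2+\langle d,z-\tilde z\rangle+\langle d_\partial,\zeta-\tilde\zeta\rangle. \tag{5.5}$$

Let $I$ be an interval that starts at a visit of $T$ and contains no later one. Its length is at most one, so
$$\int_I\langle d_T,z_T-\tilde z_T\rangle=\tfrac12\Big|\int_Id_T\Big|^2\le\tfrac12\int_I|d_T|^2 .$$
The same estimate applies to $\zeta$.

Next, consider a reset, and let $x_\pm:=\langle c_\pm,\hat x_T^*\rangle\ge0$ and $s_\pm:=\langle c_\pm,\hat s_T^*\rangle\ge0$. The term of $T$ in the sum defining $\Phi$ changes from
$$\sum_\pm\big((R_T-\lambda_\pm)x_\pm+(R_T+\lambda_\pm)s_\pm\big)\qquad\text{to}\qquad(R_T-\delta_0)\sum_\pm\big(\sigma_\pm x_\pm+\sigma_\pm^{-1}s_\pm\big).$$
By (5.3), $R_T\delta_0\ge25r^2\ge\lambda_\pm^2$. Hence $R_T-\delta_0\le(R_T^2-\lambda_\pm^2)^{1/2}$, and this term does not increase. Since $z_T$ is set to zero, each reset lowers $\Phi$ by at least $8r^2$.

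It remains to bound $\int\chi$. Since $\tau\le r$, we have
$$\langle\iota,\varphi(\tilde z_T)+\varphi(-\tilde z_T)\rangle\le\big(2(16r^2+8\tau^2)\big)^{1/2}\le7r .$$
The total repayment is at most $n_rr/2$, so the first part of $\chi$ contributes at most $\frac72r^2n_r$. The rate chosen at a reset is at most $r/\Delta$ and lasts for a time at most $\Delta/2$. It contributes at most $r^2/\Delta$ to $\int2\alpha_T^2$. If $\Delta<1$, then $z_T$ has moved by more than $4r$ during the preceding time $\Delta$, so on that interval
$$\int|d_T|^2\ge16r^2/\Delta . \tag{5.6}$$
These intervals are disjoint for each $T$. Thus $\int\chi\le\frac92r^2n_r+\frac1{16}\int|d|^2$. Integrating (5.5) and using $\Phi\ge0$ gives (5.4). ∎

### 5.2. Lazy evaluation

Each visit may change $d$ everywhere, and recomputing $d$ would be too expensive. We use (4.4) instead.

Every box other than the root has a *buffer* $b_B$, which starts at zero and grows at the rate $\rho_B$. It is stored as a value with a time stamp. To *push* $B$ means to add $U_{B'}b_B$ to the buffer of each child $B'$ and to set $b_B:=0$. A visit of $Q$ begins by pushing the ancestors of $Q$ from the top down, and then reading and emptying $b_Q$.

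An *alarm* occurs whenever $|b_B|_B\ge r/H$. We then push $B$, or visit it if it is a single square.

**Lemma 5.2.** *These rules ensure (5.2). At each visit they provide the exact integral of the local solution since the previous visit. The number of alarms until time $t$ is at most $H^4r^{-2}\int_0^t|d|^2$.*

*Proof.* Follow the contribution $\rho_{B_0}(t')\,dt'$ generated in a box $B_0$ at time $t'$. As long as it has not passed through a box $B\subset B_0$, no data in $B$ have changed since $t'$, because a visit in $B$ would have pushed it through. The matrices that act on it and the seminorms that measure it are therefore those of time $t'$.

By (4.4), the integral of $\psi_Q$ since the last visit of $Q$ thus equals $\sum_{B\supset Q}U_{B\to Q}b_B$. This proves the second assertion. It also gives $|z_T-\tilde z_T|\le\sum_{B\supset Q}|b_B|_B\le r$ between events, and hence at all times by continuity.

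At an alarm of $B$ we have
$$b_B=\sum_{B_0\supset B}\int_{I(B_0)}U_{B_0\to B}\,\rho_{B_0}\,dt' .$$
The time sets $I(B_0)$ have measure at most one, since all buffers are emptied at integer times. For fixed $B$ and $B_0$, the sets belonging to different alarms are disjoint. By the Cauchy–Schwarz inequality,
$$\frac{r^2}{H^2}\le H\sum_{B_0\supset B}\int_{I(B_0)}|U_{B_0\to B}\,\rho_{B_0}|_B^2\,dt' .$$
Sum this over all alarms. For fixed $B_0$, the integrands of the boxes $B\subset B_0$ on one level add up to $|\rho_{B_0}|_{B_0}^2$. By (4.4), the right-hand sides total at most $H^2\int_0^t|d|^2$. ∎

The time of the next alarm of a box solves a quadratic equation. Each box also stores the earliest pending event in its subtree. By Lemma 4.3, an alarm, a reset or the expiry of a debt then costs at most $C\Lambda^2L$ operations. At an integer time we push all boxes and update all right-hand sides together. This costs $CmL$, apart from the resets.

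The *output* of the phase is the following state. The new $\bar x$, $\bar u$ and $\bar q$ are the averages over $[0,\Theta]$ of $G^{-1}\varphi(\tilde z)$, $u$ and $q$. The new $\bar y$ is obtained by applying (F2), starting from the old $\bar y$, to the problem of minimizing $|e(y)-e(\bar u)|$ over conforming $y$.

**Proposition 5.3.** *There is a constant $C_0$, depending only on the geometric data, such that the following holds for all sufficiently large $C_1$. With probability at least $1-C_0/(C_1L)$, a phase started from a $2\tau$-accurate state returns a $\tau$-accurate state within $C_2m\Lambda L^5$ operations. Here $C_2$ depends only on $C_1$ and the geometric data.*

*Proof.* Initially $G_T\iota=2\tau\bar x_T^{-1}$ and $G_T^{-1}\iota=\bar x_T/(2\tau)$. Therefore $\sum_T\omega_T=\Gamma_{2\tau}(\bar x)/(2\tau)\le8m\tau$, and
$$\Phi(0)\le408k_0L\Lambda m\tau^2+\tfrac12|\zeta^0-\zeta^*|^2 .$$
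For large $C_1$, the first term is at most $\frac12\Theta m\tau^2$. By Lemma 4.1, the second has expectation at most $CL\Lambda m\tau^2$. Markov's inequality shows that $\Phi(0)\le\Theta m\tau^2$ with the stated probability. Assume that this event occurs.

On every finite initial part of the run, (5.4) gives
$$\int|d|^2\le12\Theta m\tau^2,\qquad n_r\le\frac{\Theta m}{L^2\Lambda^2}.$$
By (5.6), every $\Delta$ exceeds $1/(C_1m)\ge2^{-k_0}$, so the phase does not abort. By Lemma 5.2 there are at most $CL^2\Theta m/\Lambda^2$ alarms, and at most $n_r$ debts expire. The phase therefore reaches time $\Theta$. Its cost is at most
$$C\big(m\Lambda+\Theta mL+\Theta mL^3\big)\le C_2m\Lambda L^5 .$$

Jensen's inequality and (5.4) give $\Gamma_\tau(\bar x)+\mathcal N(\bar u,\bar q)\le3m\tau^2$ for the output. In the norm $|E\cdot|$, the exact least squares solution thus lies within $2\sqrt m\,\tau$ of $y^*$, and hence within $10\sqrt m\,\tau$ of the old $\bar y$. Dividing the latter distance by five yields the second bound in (5.1). ∎

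## 6. A globalized semismooth Newton algorithm

### 6.1. Halving the residual

**Proposition 6.1.** *There is a randomized procedure that takes any pair $(y,q)$ with $\mathcal R(y,q)>0$ and uses at most $Cm\Lambda L^6$ operations. With probability at least $1/2$, it returns a pair whose residual is at most $\mathcal R(y,q)/2$.*

*Proof.* Set $\tau:=C\sqrt\gamma\,\mathcal R(y,q)$, with $C$ chosen by Lemma 2.1 so that $m\tau^2\ge2\gamma\,\mathcal N(y,q)$. Form $x$ and $s$ by (3.1) with $\theta_T:=|e_T-q_T/\gamma|$. Put $z:=x-s$ and $z^*:=x^*-s^*$. Since $\gamma\ge1$, we have $|z-z^*|^2\le9\gamma\,\mathcal N(y,q)$. For $\bar x:=\varphi(z)$, (3.2) gives
$$\Gamma_\tau(\bar x)=2m\tau^2-\langle\varphi(z)-x^*,\varphi(-z)-s^*\rangle\le2m\tau^2+\tfrac14|z-z^*|^2 .$$
Hence $\bar x$, together with $\bar u=\bar y=y$ and $\bar q=q$, is a $\tau$-accurate state.

Run $n$ phases with independent shifts, halving the smoothing parameter each time. If a phase aborts or exceeds the operation bound of Proposition 5.3, report failure. Otherwise return the last $(\bar y,\bar q)$.

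If all phases succeed, then (5.1), (2.2) and Lemma 2.1 give
$$\mathcal R(\bar y,\bar q)\le C\kappa^2\sqrt m\,2^{-n}\,\mathcal R(y,q).$$
A value $n\le CL$, independent of $C_1$, therefore suffices. Finally, fix $C_1$ so large that Proposition 5.3 applies and $nC_0/(C_1L)\le1/2$. ∎

### 6.2. The Newton step

Let $M(e):=\max\{g/\gamma,|e|\}$. Put $M'(e):=e/|e|$ if $|e|\ge g/\gamma$, and $M'(e):=0$ otherwise. The second equation of (2.1) reads $M(e_T)q_T=ge_T$.

We omit the index $T$ and write $e:=e(y)$ and $e^+:=e(y^+)$. The GSSN step of [1, Sec. 6.2] from $(y,q)$ determines $y^+$ by
$$Ay^++E^\top\tilde q=f,\qquad M(e)\tilde q=ge^+-\Pi(q)\langle M'(e),e^+-e\rangle. \tag{6.1}$$
The new multiplier $q^+$ is given by the second formula with $q$ in place of $\Pi(q)$. The result below also holds for the variant $q^+:=\tilde q$.

The matrices $gI-\Pi(q)M'(e)^\top$ have nonnegative quadratic forms. Thus the system for $y^+$ is positive definite, and nested dissection solves it in $Cm^{3/2}$ operations [9].

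**Proposition 6.2.** *There are constants $c_*,r_*>0$, depending on the discrete problem, such that $\mathcal R(y,q)\le r_*$ implies $\mathcal R(y^+,q^+)\le c_*\mathcal R(y,q)^2$.*

*Proof.* Let $D:=\mathcal N(y,q)^{1/2}$ be small. Subtracting $M(e^*)q^*=ge^*$ from (6.1) gives
$$M(e)(\tilde q-q^*)=\big(gI-\Pi(q)M'(e)^\top\big)(e^+-e^*)+\varrho, \tag{6.2}$$
where
$$\varrho:=q^*\big[M(e^*)-M(e)-\langle M'(e),e^*-e\rangle\big]+(q^*-\Pi(q))\langle M'(e),e^*-e\rangle .$$
If $|e|<g/\gamma$, then $|e^*|\le g/\gamma$ for small $D$, and the bracket vanishes. If $|e|\ge g/\gamma$, then $|e^*|\ge g/\gamma$ for small $D$. The bracket then equals $|e^*|-\langle e/|e|,e^*\rangle$, which lies between $0$ and $|e-e^*|^2/(2|e|)$. Hence $\varrho=O(D^2)$.

By equilibrium and (6.2),
$$|y^+-y^*|_A^2=-\langle\tilde q-q^*,e^+-e^*\rangle\le(\gamma/g)\,|\varrho|\,|y^+-y^*|_A .$$
So $y^+-y^*=O(D^2)$, and (6.2) gives $\tilde q-q^*=O(D^2)$. Finally, $|q-\Pi(q)|\le|q-q^*|$ implies $q^+-\tilde q=O(D^2)$. Lemma 2.1 completes the proof. ∎

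### 6.3. Global convergence

Put $W:=m\Lambda L^6$ and $\nu:=\lceil m^{3/2}/W\rceil$.

**Algorithm (globalized GSSN).**

1. Choose any $(y_0,q_0)$. Stop whenever the current residual is zero.
2. Call the procedure of Proposition 6.1 at the current iterate. Accept its result if it at least halves the residual. Repeat until $\nu$ results have been accepted.
3. Compute the GSSN step. If it multiplies the residual by at most $2^{-\nu}$, accept it and repeat step 3. Otherwise discard it and go to step 2.

**Theorem 6.3.** *Let the domain and the mesh be as in Section 2, with $2\mu\le\gamma<\infty$ and $\varsigma>0$. For all forces, boundary values, thresholds and initial guesses, the following assertions hold.*

*(i) For $0<\varepsilon\le1/2$, the expected number of operations needed to reach an iterate with $\mathcal R\le\varepsilon\,\mathcal R(y_0,q_0)$ is at most*
$$C\,m\min\{\kappa^{1/4},m^{1/2}\}\,\log^6(m\kappa)\,\log(1/\varepsilon).$$
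*The constant $C$ depends only on $\Omega$, the coarse grid and the Dirichlet boundary.*

*(ii) Almost surely, either the algorithm stops at $(y^*,q^*)$, or step 2 is executed only finitely often. In the latter case all later iterates are full GSSN steps, and they converge Q-quadratically to $(y^*,q^*)$.*

*Proof.* Let $n:=\lceil\log_2(1/\varepsilon)\rceil$. Until the tolerance is reached, at most $n$ results are accepted in step 2. By Proposition 6.1, each needs at most two calls on average, so their expected cost is at most $CnW$.

Every GSSN step, accepted or not, is directly preceded either by a completed step 2 or by an accepted GSSN step. Each of these multiplies the residual by at most $2^{-\nu}$. Hence at most $n/\nu$ GSSN steps are computed before the tolerance is reached. Each costs at most $Cm^{3/2}\le C\nu W$. Since $\Lambda\le C\min\{\kappa^{1/4},m^{1/2}\}$, this proves (i).

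In particular, the residual tends to zero almost surely. Once it is below $\min\{r_*,2^{-\nu}/c_*\}$, Proposition 6.2 shows that every GSSN step is accepted. The same proposition and Lemma 2.1 give the quadratic rate. ∎

**Remark 6.1.** The pressure is an affine function of the velocity. The triples $(y_k,q_k,p_k)$ considered in [1, Th. 6.5] therefore converge Q-quadratically as well. The constant of the quadratic rate and the index at which it begins may depend on the discrete problem.

## 7. Conclusions

On uniform two-dimensional cross-grid meshes, GSSN admits a randomized globalization that ends in full Newton steps with quadratic convergence. Up to logarithms, its expected cost per triangle and per halving of the residual is at most of order $\kappa^{1/4}$. When $h^2/\varsigma\lesssim\gamma$, this halves the exponent given by accelerated first-order methods.

The result is a complexity bound in exact arithmetic. Its constants and logarithmic factors have not been optimized, and we make no claim about rounding errors or practical running times. Unstructured meshes and three-dimensional flows are not covered.
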